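# Sharp Conditions on the Normal Component and the Minimum Radius in General Trust-Region Algorithms for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region theory of Dennis, El-Alem, and Maciel relies on two safeguards. The relaxed normal component of the step is at most a constant times the constraint violation, and every iteration starts from a radius of at least $\delta_{\min}$. This work determines how far they can be weakened. We assume that the constraint Jacobian has uniformly full rank and that the problem functions, their first derivatives, and the multiplier and Hessian estimates are bounded.

We replace the linear bound by $\|s^n\|\le\omega(\|C\|)$, with $\omega$ nondecreasing and $\omega(t)/t$ nonincreasing. With the minimum radius in force and Lipschitz derivatives, all algorithms of the class drive the optimality residual to zero along a subsequence if and only if $\liminf_{t\downarrow0}\omega(t)/\sqrt t=0$. We give the corresponding criterion for every modulus of continuity. For derivatives that are only uniformly continuous, the linear bound is necessary and sufficient. The minimum radius may be replaced by a function of $\|C\|$ of larger order than $\omega$, but it cannot be dropped, even for exact steps on a linear program.

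We also characterize, with the minimum radius in force, when the whole sequence of residuals must tend to zero. For the original class and Hölder continuous derivatives, this happens exactly when the exponent is at least $1/2$.

**Key Words:** Constrained Optimization, Global Convergence, Trust Regions, Quasi-Normal Step, Augmented Lagrangian, Counterexamples.

**AMS subject classifications.** 65K05, 90C30, 90C55.

## 1. Introduction

We study when a well-known class of trust-region algorithms is globally convergent for the problem

$$(\mathrm{EQC})\equiv\begin{cases}\text{minimize}& f(x)\\ \text{subject to}& C(x)=0,\end{cases}$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $m<n$.

The class is that of Dennis, El-Alem, and Maciel [4]. Its steps have a relaxed normal component $s^n$ and a tangential component $s^t$, each giving a fraction of Cauchy decrease. They are judged by an augmented Lagrangian whose multiplier estimates need only be bounded. Two further requirements have no counterpart in Powell's unconstrained theorem [12]. The first is

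$$\|s^n\|\le K_1\|C(x)\|.\tag{1.1}$$

The second, presented in [4] as a formality, is that each iteration starts with a radius $\delta\ge\delta_{\min}>0$.

We ask how much of these requirements is needed. We replace them by $\|s^n\|\le\omega(\|C(x)\|)$ and $\delta\ge\theta(\|C(x)\|)$, where $\omega$ and $\theta$ are nondecreasing and $\omega(t)/t$ is nonincreasing. Let $\mu$ be a concave modulus of continuity for $\nabla f$ and $\nabla C$, and let $\varphi$ be the inverse of $t\mapsto t\mu(t)$. For Lipschitz derivatives, $\varphi(t)=\sqrt t$. Under the rank and boundedness assumptions of Section 4.1 we prove the following.

1. If $\theta=O(\omega)$, the iterates can converge to a nonstationary point of a linear program.
2. If $\omega=o(\theta)$, the optimality residual is guaranteed to vanish along a subsequence if and only if $\liminf_{t\downarrow0}\omega(t)/\varphi(t)=0$.
3. If $\theta\equiv\delta_{\min}$, this guarantee holds for all problems with uniformly continuous first derivatives if and only if $\omega(t)=O(t)$. Thus (1.1) is exactly what a first-derivative theory requires.
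4. If $\theta\equiv\delta_{\min}$, the whole sequence of residuals is guaranteed to vanish if and only if the condition in item 2 holds, $\omega=O(\varphi)$, and $\mu(t)=O(\sqrt t)$. This covers the setting of [4], where only a subsequence is obtained. No bound on the penalty parameter is assumed.

Necessity always refers to the class: when a condition fails, we construct a problem and an admissible run that violates the conclusion.

All norms are Euclidean, and the symbols $O$ and $o$ refer to $t\downarrow0$. A subscript $k$ means evaluation at the iterate $x_k$. We let $P(x)$ be the orthogonal projector onto the null space of $\nabla C(x)^T$, and we write

$$c_k=\|C_k\|,\qquad \chi_k=\|P_k\nabla f_k\|.$$

The optimality residual is $\chi_k+c_k$.

Section 2 recalls earlier work, and Section 3 defines the algorithms. Section 4 develops the estimates for the steps and the penalty parameter. The main theorems are in Section 5, and the examples that prove their necessity parts are in Section 6. Section 7 contains concluding remarks.

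## 2. Existing convergence theory

For unconstrained problems, Powell [12] showed that Cauchy decrease and bounded model Hessians give $\liminf\|\nabla f_k\|=0$. Thomas [16] obtained the full limit when the gradient is uniformly continuous and the acceptance threshold is positive. Yuan [17] showed that the full limit can fail when the threshold is zero. The threshold is positive throughout this work.

The theory of [4] gives the analogue of Powell's conclusion for twice continuously differentiable problems, using the penalty update of El-Alem [7]. It has been extended to second-order conditions [6], to bound constraints [5], and to inexact linear algebra [8], [9]. These extensions retain a linear bound on the normal component. A similar bound is used in inexact restoration [10].

The minimum radius goes back to Zhang, Kim, and Lasdon [18]. Theories that tie the multiplier to the iterate [13], or that use a nondifferentiable merit function [2, Chapter 15], do without it. Recent complexity results for line-search SQP [3], [15] also use nondifferentiable merit functions, with Lipschitz derivatives. General conditions on radius updates for unconstrained problems are given in [14]. We know of no earlier necessary and sufficient condition for either safeguard in the class of [4].

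We borrow three ideas. The separation of trial steps by comparing the radius with the infeasibility comes from [4] and [7]. The division of the merit function by the penalty parameter is used as in [1]. The passage from a lower limit to a limit is the argument of Thomas.

## 3. A general trust-region algorithm

### 3.1. Three functions

A *gauge* is a nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ such that $\omega(t)/t$ is positive and nonincreasing for $t>0$. A *restart function* is a nondecreasing $\theta:[0,\infty)\to[0,\delta_{\max}]$. The class of [4] has $\omega(t)=K_1t$ and $\theta\equiv\delta_{\min}$.

A *modulus* is a continuous, concave, nondecreasing function $\mu$ on $[0,\infty)$ that vanishes exactly at $0$. We set $\psi(t)=t\mu(t)$ and $\varphi=\psi^{-1}$. For $z\ge1$ we have $\mu(t)\le\mu(zt)\le z\mu(t)$. Hence

$$z\psi(t)\le\psi(zt)\le z^2\psi(t),\qquad \varphi(t)=O(\sqrt t),\qquad \frac{\varphi(t)}t=\frac1{\mu(\varphi(t))}\to\infty\ \ (t\downarrow0).\tag{3.1}$$

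We fix arbitrary constants $r,\sigma,\alpha_1\in(0,1)$, $\alpha_2>1$, $0<\eta_1<\eta_2<1$, and $\beta,\delta_{\max}>0$.

### 3.2. Computing the trial steps

Let $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. Let $H_k$ be symmetric, and let the columns of $W_k$ be a basis of the null space of $\nabla C_k^T$. Put

$$q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks,\qquad V(s)=c_k^2-\|C_k+\nabla C_k^Ts\|^2.$$

A step $s=s^n+s^t$ is *admissible* for the radius $\delta$ if it satisfies two conditions.

**(N)** $\|s^n\|\le\min\{r\delta,\omega(c_k)\}$. Moreover, $V(s^n)$ is at least $\sigma$ times the largest value of $V$ on the steps $-t\nabla C_kC_k$, $t\ge0$, that obey the same length bound.

**(T)** $\nabla C_k^Ts^t=0$ and $\|s\|\le\delta$. Moreover, $q_k(s^n)-q_k(s)$ is at least $\sigma$ times the largest such decrease over the points $s^n-tW_kW_k^T\nabla q_k(s^n)$, $t\ge0$, of norm at most $\delta$. If $W_k^T\nabla q_k(s^n)=0$, then $s^t=0$.

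### 3.3. Evaluating the trial steps

Given $s$ and a new multiplier estimate $\lambda_+$, write $V=V(s)=V(s^n)$ and

$$T=q_k(s^n)-q_k(s),\qquad N=q_k(0)-q_k(s^n)-(\lambda_+-\lambda_k)^T(C_k+\nabla C_k^Ts).$$

The predicted and actual reductions in the merit function $\ell+\rho\|C\|^2$ are

$$\mathit{Pred}=T+N+\rho V,\qquad \mathit{Ared}=\ell_k-\ell(x_k+s,\lambda_+)+\rho\big(c_k^2-\|C(x_k+s)\|^2\big).$$

**ALGORITHM 3.1.**

- **step 0.** Choose $x_0,\lambda_0,H_0,W_0$ and a positive $\delta\in[\theta(c_0),\delta_{\max}]$. Set $\rho=\rho_{-1}=1$ and $k=0$.
- **step 1.** If $\chi_k+c_k=0$, stop.
- **step 2.** Choose an admissible step $s$ and an estimate $\lambda_+$.
- **step 3.** If $T+N+\rho V<\rho V/2$, replace $\rho$ by $\beta-2(T+N)/V$.
- **step 4.** If $\mathit{Ared}<\eta_1\mathit{Pred}$, reject $s$, set $\delta=\alpha_1\|s\|$, and return to step 2 with the current $\rho$.
- **step 5.** Record the current values as $s_k,\delta_k,\rho_k,\mathit{Pred}_k,\mathit{Ared}_k$. Set $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\lambda_+$. If $\mathit{Ared}_k\ge\eta_2\mathit{Pred}_k$, replace $\delta$ by $\min\{\alpha_2\delta,\delta_{\max}\}$. In either case, then replace $\delta$ by $\max\{\delta,\theta(c_{k+1})\}$. Choose $H_{k+1},W_{k+1}$, increase $k$, and go to step 1.

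One pass through steps 2–4 is called a *trial*.

## 4. The global convergence theory

The analysis compares two lengths. At a nonstationary point, the penalty parameter can increase only after the radius has fallen to the order of $\omega(c_k)$. Above that level, rejections can reduce the radius only to the order of $\zeta(\rho)$, where the decreasing function $\zeta$ is defined by

$$\rho\,\zeta(\rho)\,\mu(\zeta(\rho))^2=1.$$

The function $\varphi$ enters through the identity

$$\zeta\big(\varphi(t)/t^2\big)=\varphi(t).\tag{4.1}$$

Lemma 4.6 shows that a single small $t$ at which $\omega(t)/\varphi(t)$ is small creates a level that the penalty parameter cannot cross. Near stationary points there is no such level. There, Lemma 4.7 bounds the total amount that penalty increases add to the merit function.

### 4.1. The standard assumptions

**A1.** All iterates and trial points lie in a convex set $\Omega$, near which $f$ and $C$ are continuously differentiable.

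**A2.** For some $L$ and all $x,x'\in\Omega$,
$$\|\nabla f(x)-\nabla f(x')\|+\|\nabla C(x)-\nabla C(x')\|\le L\mu(\|x-x'\|).$$

**A3.** $\nabla C$ has rank $m$ on $\Omega$, and $f,\nabla f,C,\nabla C,(\nabla C^T\nabla C)^{-1}$ are bounded there.

**A4.** The matrices $H_k$, $W_k$, $(W_k^TW_k)^{-1}$ and all multiplier estimates are bounded.

The problems of [4] satisfy A2 with $\mu(t)=t$. The bounds on $W_k$ make $\chi_k$ equivalent to the measure $\|W_k^T\nabla_x\ell_k\|$ used there. We assume A1–A4 throughout this section. Constants may depend on the run, but not on the iterate or the trial. Within one iteration we write $c=c_k$.

### 4.2. Properties of the trial step

**LEMMA 4.1.** *There are constants $\kappa>0$ and $K\ge1$ such that, at every trial, with $g=P_k\nabla q_k(s^n)$ and with $\rho$ as left by step 3,*

$$V\ge\kappa c\min\{c,\delta\},\qquad \mathit{Pred}\ge\rho V/2,\tag{4.2}$$

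$$T\ge\kappa\|g\|\min\{\|g\|,\delta\},\qquad \|g\|\ge\chi_k-K\omega(c),\tag{4.3}$$

$$-N\le K(\|s^n\|+c),\qquad \|s^n\|+c\le K\omega(c),\tag{4.4}$$

$$\mathit{Pred}-\mathit{Ared}\le K\psi(\|s\|)\big[1+\rho c+\rho\psi(\|s\|)\big].\tag{4.5}$$

*If step 3 changes the penalty parameter from $\rho^-$ to $\rho^+$, then $c>0$ and*

$$\rho^-+\beta\le\rho^+\le\beta+\frac{2K(\|s^n\|+c)}{\kappa c\min\{c,\delta\}}.\tag{4.6}$$

*Proof.* Since $c$ is bounded and $\omega(t)/t$ is nonincreasing, $c$ is at most a constant times $\omega(c)$. Together with $\|C_k+\nabla C_k^Ts\|\le c$, this gives (4.4).

A quadratic in one variable, with slope $-p<0$ at $0$ and second derivative at most $h$, where $h>0$, decreases on $[0,d]$ by at least $\frac p2\min\{p/h,d\}$. In (N), the slope along the unit Cauchy direction has size at least a constant times $c$, by A3. In (T), it has size at least $\|W_k^Tg\|/\|W_k\|$, which is at least a constant times $\|g\|$, and a length $(1-r)\delta$ is available. This proves the first inequalities in (4.2) and (4.3). The second inequality in (4.3) follows from $g=P_k(\nabla f_k+H_ks^n)$.

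If $c=0$, then $N=V=0$ and step 3 changes nothing. If $c>0$ and step 3 is triggered, then $\rho^-<-2(T+N)/V\le-2N/V$. This gives (4.6), and in all cases $\mathit{Pred}\ge\rho V/2$.

Finally, let $e=C(x_k+s)-C_k-\nabla C_k^Ts$, so that $\|e\|\le L\psi(\|s\|)$. Then

$$\mathit{Pred}-\mathit{Ared}=\ell(x_k+s,\lambda_k)-q_k(s)+(\lambda_+-\lambda_k)^Te+\rho\big[2(C_k+\nabla C_k^Ts)^Te+\|e\|^2\big].$$

By concavity, $t^2$ is at most a constant times $\psi(t)$ on $[0,\delta_{\max}]$. Hence (4.5) follows from A2–A4. □

**LEMMA 4.2.** *There are $d_0,K_2>0$ such that, if $c>0$ and a step with $\|s\|\le\min\{c,d_0\}$ is rejected, then*

$$\rho c\le K_2\mu(\|s\|).$$

*Consequently, for each $\tau>0$ there is $d(\tau)>0$ such that every step rejected at an iterate with $c_k\ge\tau$ has length at least $d(\tau)$.*

*Proof.* Rejection means that $(1-\eta_1)\mathit{Pred}<\mathit{Pred}-\mathit{Ared}$. We have $s\ne0$ because $V>0$. Using (4.2) and (4.5) and dividing by $\|s\|$, we obtain

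$$\tfrac12(1-\eta_1)\kappa\rho c<K\mu(\|s\|)+K\mu(d_0)(1+\mu(d_0))\rho c.$$

For small $d_0$, the last term is at most half the left side. This proves the first statement. The second follows because $\rho\ge1$ and $\mu(t)\to0$. □

### 4.3. The decrease in the model

**LEMMA 4.3.** *For each $\varepsilon>0$ there are $M\ge K$ and $a,b>0$ with the following property. At any trial with $\chi_k\ge\varepsilon$ and $\delta\ge M\omega(c)$, the penalty parameter is unchanged and $\mathit{Pred}\ge a\delta$. If the trial is rejected, the next radius is at least $b\zeta(\rho)$.*

*Proof.* Take

$$a=\frac{\kappa\varepsilon}4\min\Big\{1,\frac{\varepsilon}{2\delta_{\max}}\Big\},\qquad M=\max\Big\{K,\frac{K^2}a,\frac{2K\delta_{\max}}\varepsilon\Big\}.$$

Then (4.3) and (4.4) give $\|g\|\ge\varepsilon/2$, $T\ge2a\delta$, $-N\le a\delta$, and $c\le\delta$. So $\rho$ is unchanged, $s\neq0$, and $\mathit{Pred}\ge a\delta+\kappa\rho c^2$.

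Suppose that the trial is rejected. In (4.5) use

$$Kc\,\psi(\|s\|)\le(1-\eta_1)\kappa c^2+\frac{K^2\psi(\|s\|)^2}{4(1-\eta_1)\kappa}.$$

The terms in $\rho c^2$ cancel. Dividing by $\|s\|\le\delta$ gives, for a constant $K'$,

$$(1-\eta_1)a<K\mu(\|s\|)+K'\rho\|s\|\mu(\|s\|)^2.$$

Choose $z\in(0,1]$ with $K\mu(z\zeta(1))+K'z\le(1-\eta_1)a$. The last display then excludes $\|s\|\le z\zeta(\rho)$, so we may take $b=\alpha_1z$. □

Once $\varepsilon$ is fixed, we call a trial *wide* if $\delta\ge M\omega(c)$.

**LEMMA 4.4.** *Every iteration that passes step 1 ends after finitely many trials. In an infinite run, $\sum_k\mathit{Pred}_k/\rho_k<\infty$. If $\omega=o(\theta)$, then also $c_k\to0$ and $\omega(c_k)\to0$.*

*Proof.* Each rejection multiplies the radius by at most $\alpha_1$. The radii within one iteration are bounded away from zero, by Lemma 4.2 if $c_k>0$ and by Lemma 4.3 if $c_k=0$. So the iteration is finite.

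Put $\Phi_k=(\ell_k-\inf_j\ell_j)/\rho_{k-1}+c_k^2\ge0$. Since $\rho_k\ge\rho_{k-1}$,

$$\Phi_k-\Phi_{k+1}\ge \mathit{Ared}_k/\rho_k\ge\eta_1\mathit{Pred}_k/\rho_k,$$

which proves summability.

If $\omega=o(\theta)$, then $\theta$ is positive on $(0,\infty)$ and $\omega(0+)=0$. When $c_k\ge\tau>0$, we have $\delta_k\ge\min\{\theta(\tau),\alpha_1d(\tau)\}$. By (4.2), $\mathit{Pred}_k/\rho_k$ is then at least a positive constant depending on $\tau$. This can happen only finitely often. □

**LEMMA 4.5.** *Consider an infinite run with $\omega=o(\theta)$, and fix $\varepsilon>0$. For all large $k$ with $\chi_k\ge\varepsilon$, the first trial at $x_k$ is wide, and the following hold.*

*(i) If every trial at $x_k$ is wide, then $\rho_k=\rho_{k-1}$ and $\delta_k\ge\min\{\delta_{k-1},b\zeta(\rho_{k-1})\}$.*

*(ii) Otherwise, $b\zeta(\rho_{k-1})<M\omega(c_k)$.*

*Proof.* The first radius is at least $\max\{\delta_{k-1},\theta(c_k)\}$, and $\theta(c_k)\ge M\omega(c_k)$ for large $k$. Part (i) now follows from Lemma 4.3. In case (ii), the first trial that is not wide follows a rejected wide trial with parameter $\rho_{k-1}$. Its radius therefore lies in $[b\zeta(\rho_{k-1}),M\omega(c_k))$. □

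### 4.4. The behavior of the penalty parameter

In the next two lemmas the run is infinite and $\omega=o(\theta)$.

**LEMMA 4.6.** *If $\liminf_{t\downarrow0}\omega(t)/\varphi(t)=0$ and $\chi_k\ge\varepsilon>0$ for all large $k$, then $\{\rho_k\}$ is bounded.*

*Proof.* Let Lemma 4.5 apply to all $k\ge k_0$. Put

$$\xi=\min\Big\{\frac bM,\ \frac{b}{MK_2\,\mu(\zeta(1))^2},\ \frac{\kappa\alpha_1}{4K^2}\Big\}.$$

Choose $t\in(0,d_0]$ such that

$$\omega(t)\le\xi\varphi(t),\qquad t\le\varphi(t),\qquad R:=\varphi(t)/t^2\ge\max\{\rho_{k_0-1},2\beta\}.$$

We show by induction that $\rho_k\le R$. Let $k\ge k_0$ and $\rho_{k-1}\le R$. Only case (ii) of Lemma 4.5 needs attention. There, by (4.1),

$$M\omega(c)>b\zeta(\rho_{k-1})\ge b\zeta(R)=b\varphi(t)\ge M\omega(t).$$

Hence $c>t$, and therefore

$$\frac{\omega(c)}c\le\frac{\omega(t)}t\le\frac{\xi\varphi(t)}t=\frac{\xi}{\mu(\varphi(t))}\le\frac\xi{\mu(t)}.\tag{4.7}$$

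Since $\rho\zeta(\rho)=\mu(\zeta(\rho))^{-2}\ge\mu(\zeta(1))^{-2}$ for $\rho\ge1$, it follows that

$$\rho_{k-1}c\ge\frac{\rho_{k-1}\omega(c)\mu(t)}\xi>\frac{b\,\rho_{k-1}\zeta(\rho_{k-1})}{M\xi}\,\mu(t)\ge K_2\mu(t).$$

By Lemma 4.2, no step of length at most $t$ is rejected at $x_k$. The first radius is at least $M\omega(c)\ge c>t$, so every radius in this iteration is at least $\alpha_1t$. Now (4.4), (4.6), and (4.7) show that any new penalty parameter satisfies

$$\rho^+\le\beta+\frac{2K^2\omega(c)}{\kappa c\,\alpha_1t}\le\beta+\frac{2K^2\xi}{\kappa\alpha_1}R\le R.\qquad\square$$

**LEMMA 4.7.** *If $\omega=O(\varphi)$ and $\mu(t)=O(\sqrt t)$, then*

$$\sum_k(\rho_k-\rho_{k-1})c_k^2<\infty\qquad\text{and}\qquad\sum_k\mathit{Pred}_k<\infty.$$

*Proof.* By Lemma 4.4, we may discard finitely many iterations and assume that $c\le d_0$, that $\theta(c)\ge c$, and that the two $O$-bounds apply on $[0,c]$. Consider an increase from $\rho^-$ to $\rho^+$ at a trial with radius $\delta$. In this proof $K'$ denotes a constant that may change from line to line.

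Suppose first that $\delta\ge\alpha_1c$. Then (4.4), (4.6), and (3.1) give $\rho^+\le K'c^{-3/2}$. Thus

$$(\rho^+-\rho^-)c^2\le K'\int_{\rho^-}^{\rho^+}\rho^{-4/3}\,d\rho.$$

These terms have a finite sum, because the intervals of integration do not overlap and lie in $[1,\infty)$.

Suppose next that $\delta<\alpha_1c$. The trial is then not the first of its iteration. The preceding step had length $\delta/\alpha_1<c$ and was rejected with parameter $\rho^-$. Lemma 4.2 gives $\rho^-c\le K'\sqrt\delta$. Since $\|s^n\|\le\delta<c$, (4.6) gives $\rho^+\le K'/\delta$. Hence

$$(\rho^+-\rho^-)c^2\le K'(\rho^-)^{-2}.$$

These terms also have a finite sum, because successive values of $\rho^-$ differ by at least $\beta$. This proves the first assertion.

For the second, summation by parts gives

$$\eta_1\sum_{k=0}^j\mathit{Pred}_k\le\sum_{k=0}^j\mathit{Ared}_k\le\ell_0-\ell_{j+1}+c_0^2+\sum_{k=0}^j(\rho_k-\rho_{k-1})c_k^2.\qquad\square$$

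## 5. The main global convergence results

We call the class defined by $(\omega,\theta)$ *weakly convergent for $\mu$* if $\liminf(\chi_k+c_k)=0$ for every problem and every infinite run satisfying A1–A4. This is the conclusion of [4]: every positive stopping tolerance is eventually met. We call the class *strongly convergent for $\mu$* if every such run has $\chi_k+c_k\to0$.

### 5.1. Weak convergence

**THEOREM 5.1.** *Let $\omega$ be a gauge, $\theta$ a restart function, and $\mu$ a modulus.*

*(a) If $\theta=O(\omega)$, the class is not weakly convergent for $\mu$.*

*(b) If $\omega=o(\theta)$, the class is weakly convergent for $\mu$ if and only if*

$$\liminf_{t\downarrow0}\frac{\omega(t)}{\varphi(t)}=0.\tag{5.1}$$

*In each case of failure, some run converges to a feasible nonstationary point.*

*Proof.* The failures are constructed in Sections 6.1 and 6.2.

Assume $\omega=o(\theta)$ and (5.1). By Lemma 4.4, $c_k\to0$. Suppose that $\chi_k\ge\varepsilon>0$ for all large $k$. Lemma 4.6 gives $\rho_k\le R$ for some $R$. Since $\omega(c_k)\to0$, case (ii) of Lemma 4.5 occurs only finitely often. For large $k$ we therefore have $\delta_k\ge\min\{\delta_{k-1},b\zeta(R)\}$, so $\{\delta_k\}$ is bounded away from zero. By Lemma 4.3, $\mathit{Pred}_k/\rho_k\ge a\delta_k/R$ for large $k$. This contradicts Lemma 4.4. □

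**COROLLARY 5.2.** *Let $\theta\equiv\delta_{\min}>0$, and replace A2 by uniform continuity of $\nabla f$ and $\nabla C$ on $\Omega$. Then the class is weakly convergent if and only if $\omega(t)=O(t)$.*

*Proof.* A bounded nonnegative function on $(0,\infty)$ that tends to zero at $0$ lies below a modulus, namely its least concave majorant plus $t$. So A2 holds for some $\mu$. If $\omega(t)=O(t)$, then (5.1) follows from (3.1).

Otherwise $t/\omega(t)\to0$, by monotonicity. If $\omega(0+)>0$, Theorem 5.1(a) applies. If $\omega(0+)=0$, choose a modulus $\mu$ above the bounded function

$$z\mapsto\sup\{t/\omega(t):0<t\le1,\ \omega(t)\le z\},$$

which tends to zero with $z$. Then $\psi(\omega(t))\ge t$, that is, $\omega\ge\varphi$ on $(0,1]$. Theorem 5.1(b) supplies a failing run. □

### 5.2. Strong convergence

**THEOREM 5.3.** *Let $\theta\equiv\delta_{\min}>0$. The class is strongly convergent for $\mu$ if and only if*

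$$\liminf_{t\downarrow0}\frac{\omega(t)}{\varphi(t)}=0,\qquad\limsup_{t\downarrow0}\frac{\omega(t)}{\varphi(t)}<\infty,\qquad\limsup_{t\downarrow0}\frac{\mu(t)}{\sqrt t}<\infty.\tag{5.2}$$

*These conditions remain sufficient for every restart function with $\omega=o(\theta)$.*

*Proof.* For constant $\theta>0$, one of the two cases of Theorem 5.1 always applies, so the first condition is necessary. The necessity of the other two is shown in Sections 6.3 and 6.4. For constant $\theta>0$, the first condition also implies $\omega=o(\theta)$.

Assume (5.2) and $\omega=o(\theta)$, and fix $\varepsilon>0$. We claim that $\mathit{Pred}_k/\delta_k$ is bounded away from zero over the large $k$ with $\chi_k\ge\varepsilon$. If the accepted trial is wide, this is Lemma 4.3. If it is not, then $c>0$, and Lemma 4.5(ii) and $\omega=O(\varphi)$ give a constant $\Gamma\ge1$ with

$$\delta_k\le\Gamma\varphi(c),\qquad\zeta(\rho_k)\le\zeta(\rho_{k-1})\le\Gamma\varphi(c).$$

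The second inequality gives $1/\rho_k\le\Gamma^3\varphi(c)\mu(\varphi(c))^2=\Gamma^3c^2/\varphi(c)$. Since $\varphi(c)\ge c$ for large $k$, (4.2) yields

$$\mathit{Pred}_k\ge\frac\kappa{2\Gamma^3}\min\Big\{\varphi(c),\frac{\varphi(c)}c\,\delta_k\Big\}\ge\frac\kappa{2\Gamma^4}\,\delta_k.$$

This proves the claim. By Lemma 4.7,

$$\sum_{k:\ \chi_k\ge\varepsilon}\|s_k\|<\infty.\tag{5.3}$$

Suppose that $\chi_k\ge2\varepsilon$ infinitely often. For each such $k$, Theorem 5.1 gives a first index $j>k$ with $\chi_j<\varepsilon$. By (5.3), $\|x_j-x_k\|\to0$ along these pairs. This is impossible, because A2 and A3 make $\|P(x)\nabla f(x)\|$ uniformly continuous on $\Omega$. Hence $\chi_k\to0$, and $c_k\to0$ by Lemma 4.4. □

For powers, the two theorems read as follows.

**COROLLARY 5.4.** *Let $\omega(t)=K_1t^p$, $\mu(t)=t^\nu$, and $\theta(t)=\delta_{\min}\min\{1,t^q\}$, where $p,\nu\in(0,1]$, $q\ge0$, and $t^0\equiv1$. The class is weakly convergent if and only if*

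$$p>\max\Big\{q,\frac1{1+\nu}\Big\}.$$

*For $q=0$, it is strongly convergent if and only if, in addition, $\nu\ge1/2$.*

## 6. Examples

Constants in this section are local to each example. Unless we say otherwise, the multiplier and Hessian estimates are zero. In every example $m=1$, and at every iterate $\nabla C$ is a multiple of the coordinate vector $e_y$.

Put $\gamma=\min\{1/2,1-\sigma\}$. A component $s^n$ that obeys the length bound and leaves at most the fraction $\gamma$ of the linearized violation satisfies (N). We shall use the function

$$\Psi(u)=\int_0^{|u|}\mu(t)\,dt\ \ge\ \tfrac12\psi(|u|),$$

whose derivative has modulus $2\mu$. By (3.1), $\Psi(\delta/2)\ge\psi(\delta)/8$.

Several tangential components below give only a fixed fraction of the best decrease. With orthonormal $W_k$, they satisfy (T) when $\sigma$ is small. The next lemma covers every $\sigma$.

**LEMMA 6.1.** *Let $n-m\ge2$ and $\sigma_0\in(0,1]$. Suppose that $P_kH_kP_k=0$ and that $g=P_k\nabla q_k(s^n)\ne0$ is the same at all trials at $x_k$. There is a basis $W_k$, with singular values in $[1,4/\sigma_0]$, for which $T\ge\sigma_0\|g\|\delta$ implies the decrease required in (T).*

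*Proof.* Let $e=\sigma_0/4$. Take an orthonormal basis $z_1,z_2,\dots$ of the null space with $g/\|g\|=ez_1+\sqrt{1-e^2}\,z_2$, and put $W_k=[z_1/e,z_2,\dots]$. Then $\|W_kW_k^Tg\|\ge\|g\|/e$ and $g^TW_kW_k^Tg\le2\|g\|^2$. The model is linear along the Cauchy direction, with slope of size at most $2e\|g\|$. The Cauchy step has length at most $2\delta$, so its decrease is at most $\sigma_0\|g\|\delta$. □

### 6.1. A restart radius that is too small

We begin with $\theta\equiv0$ and $\omega(t)=t$, and we solve both subproblems exactly, as in the Byrd–Omojokun method [11]. Consider

$$f(y,v)=-v-\frac{\sqrt{1-r^2}}r\,y,\qquad C=y,\qquad H_k=-he_ye_y^T,\qquad h=\frac{4(1+\alpha_2)}{\eta_1}.$$

Start with $r\delta\le y$. While this inequality holds, the step is $\delta(-r,\sqrt{1-r^2})$, and it leaves $f$ unchanged. Put $\tau=r\delta$. Then $T+N=h\tau^2/2$, so $\rho$ stays at $1$, and

$$\mathit{Ared}=\tau(2y-\tau),\qquad \mathit{Pred}=\mathit{Ared}+h\tau^2/2.$$

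Acceptance forces $\tau\le4y/(\eta_1h)=y/(1+\alpha_2)$, that is, $\alpha_2\tau\le y-\tau$. So the inequality $r\delta\le y$ persists. If $y_k$ were bounded away from zero, Lemma 4.2 would bound the radii, and hence the decrements of $y_k$, away from zero. Thus $y_k\to0$. The iterates converge along a level line of $f$ to a feasible point, while $\chi_k\equiv1$.

Now let $\theta=O(\omega)$ be arbitrary. Put $A=1/\omega(1)$, so that $\omega(Ay)\ge y$ for $0\le Ay\le1$. Consider

$$f(y,u,v)=-v,\qquad C=Ay,\qquad H_k=-he_ye_y^T,\qquad h=16A^2/\eta_1.$$

Start at $(y_0,0,0)$ with $y_0>0$ small. At each trial take

$$\tau=(1-\gamma)\min\{y,r\delta\},\quad e=\gamma\min\{r\delta,\omega(c)\},\quad s^n=(-\tau,0,-e),\quad s^t=(0,0,e).$$

Condition (N) holds because $V$ is concave in $\tau$. Again $\rho=1$, and now $\mathit{Ared}=A^2\tau(2y-\tau)$ and $\mathit{Pred}=\mathit{Ared}+h\tau^2/2$.

Acceptance forces $\tau\le y_k/4$, and hence $r\delta_k\le y_k/2\le y_{k+1}\le\omega(c_{k+1})$. Since $\theta=O(\omega)$, every radius is at most a fixed multiple of the current $\omega(c)$. Thus $T=e$ is at least a fixed multiple of $\delta$, and Lemma 6.1 gives (T). As before, $y_k\to0$ and $\chi_k\equiv1$. This proves Theorem 5.1(a).

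### 6.2. A normal component that is too long

Assume that $\omega=o(\theta)$ and that (5.1) fails. By (3.1), there are $a_0\in(0,1]$ and $c_0>0$ such that $D(t)=a_0\varphi(t)$ satisfies

$$\frac{4t}{r\alpha_1}\le D(t)\le\omega(t)\le\theta(t)\qquad(0<t\le c_0).$$

Put $a_1=\min\{c_0^2/D(c_0),\,r\alpha_1\gamma^2/4\}$, and choose $B>0$ with $B^2a_0^4/64\ge1+1/a_1$. Consider

$$f(y,u,v)=-v,\qquad C=y+B\Psi(u),\qquad x_0=(c_0,0,0).$$

We construct a run in which

$$x_k=(c_k,0,v_k),\qquad c_k=\gamma^kc_0,\qquad\rho_{k-1}c_k^2\ge a_1D(c_k).\tag{6.1}$$

This holds for $k=0$. Assume that it holds for $k$, and write $D=D(c_k)$. The first radius is at least $D$.

*Trials with $\delta>D$.* Take $s^n=(-(1-\gamma)c,0,0)$ and $s^t=(0,\delta/2,\delta/2)$. Then $T=\delta/2$ and $N=0$, so $\rho$ is unchanged. By (3.1), $\psi(\delta)\ge a_0^2c\,\delta/D$. By (6.1), therefore, $\rho\psi(\delta)^2\ge a_0^4\max\{\rho c^2,a_1\delta\}$. It follows that

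$$\mathit{Ared}\le\delta/2+\rho c^2-\rho B^2\psi(\delta)^2/64<0.$$

The trial is rejected, and the next radius exceeds $\alpha_1D/2$.

*The first trial with $\delta\le D$.* Here $\delta\ge\alpha_1D/2$, so $c\le r\delta/2$. Take

$$s^n=\big(-(1-\gamma)c,\,0,\,-r\delta/2\big),\qquad s^t=(0,0,r\delta/4).$$

Then $\|s^n\|\le r\delta\le\omega(c)$ and $T=r\delta/4$. The models are exact on the plane $u=0$, so the step is accepted. Since $T+N=-r\delta/4$, (4.2) gives

$$\rho_kc_k^2\ge\rho_kV\ge r\delta/2\ge r\alpha_1D(c_k)/4.$$

This implies (6.1) for $k+1$.

All trials are admissible, by Lemma 6.1 with $\sigma_0=r/4$. Moreover, $0<v_k-v_{k+1}\le\varphi(\gamma^kc_0)$, which is summable by (3.1). The iterates converge to a feasible point, while $\chi_k\equiv1$. This completes the proof of Theorem 5.1.

For $\mu(t)=t$, the objective is linear and the constraint is quadratic. The zero estimates are then the least-squares multiplier and the exact Hessian of the Lagrangian.

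### 6.3. A gradient that is too rough

Let $\theta\equiv\delta_{\min}$, let $\omega$ be any gauge, and suppose that $\mu(t)/\sqrt t$ is unbounded as $t\downarrow0$. With $A=1/\omega(1)$, consider

$$f(y,v)=\tfrac12v^2+F(y),\qquad C=Ay,\qquad F'(y)=-\mu\Big(\operatorname{dist}\Big(y,\ \mathbb R\setminus\bigcup_{j\ge1}(y_j/2,y_j)\Big)\Big).$$

The positive numbers $y_j$ will satisfy $y_1\le\min\{1,1/A,r\delta_{\min}/\alpha_2\}$ and $y_{j+1}\le\gamma^2y_j/2$. For any such sequence, $F'$ has modulus $\mu$, $|F'|\le\mu(1)$, $F'(y_j)=0$, and

$$F(y_j-\tau)-F(y_j)\ge\Psi(\tau/4)\ge\tau\mu(\tau)/32\qquad(0<\tau\le y_j).\tag{6.2}$$

Fix a large constant $\Gamma\ge2$. Stage $j$ consists of three iterations. It starts at $(y_j,0)$ with $\lambda=0$ and with a penalty parameter $\hat\rho_j$ which, as we shall see, depends only on $y_1,\dots,y_{j-1}$. By the hypothesis on $\mu$, we can therefore choose $y_j$ so that

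$$\mu(y_j^2/\Gamma)>64A^2\hat\rho_jy_j.\tag{6.3}$$

*First iteration.* The reduced gradient vanishes. Take $s=(-\tau,0)$ with $\tau=\min\{y_j,r\delta\}$, so that successive trials have $\tau=y_j(r\alpha_1)^i$, $i=0,1,\dots$. While $\tau>y_j^2/\Gamma$, keep $\lambda_+=0$. Then $\rho$ is unchanged, and (6.2) and (6.3) give

$$\mathit{Ared}\le2A^2\hat\rho_jy_j\tau-\tau\mu(\tau)/32<0.$$

At the first trial with $\tau\le y_j^2/\Gamma$, take $\lambda_+=1$. Then $T+N=-A(y_j-\tau)\le-Ay_j/2$ and $V\le2A^2y_j\tau$. By (4.2),

$$\mathit{Pred}\ge Ay_j/2,\qquad\rho\ge\Gamma/(2Ay_j^2).\tag{6.4}$$

Since $\mathit{Pred}-\mathit{Ared}\le\mu(1)y_j^2/\Gamma$, the step is accepted if $\Gamma$ is large. Put $y'=y_j-\tau\ge y_j/2$.

*Second iteration.* The radius is now $\delta_{\min}$. Take $H=e_ye_v^T+e_ve_y^T$, $\lambda_+=0$, and $s^n=(-(1-\gamma)y',0)$. The exact solution of the tangential subproblem is $s^t=(0,d_j)$, where

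$$d_j=\sqrt{\delta_{\min}^2-(1-\gamma)^2y'^2}.$$

*Third iteration.* From $(\gamma y',d_j)$, take $H=e_ve_v^T$, $s^n=(y_{j+1}-\gamma y',0)$, and the exact tangential solution $s^t=(0,-d_j)$. The step has length at most $\delta_{\min}$ because $\gamma\le1/2$.

In the last two iterations, (6.4) gives $\rho V\ge3A\gamma^2\Gamma/32$. Since $C$ is linear, $|T+N|$ and $|\mathit{Pred}-\mathit{Ared}|$ are bounded independently of $j$ and $\Gamma$. For large $\Gamma$, both steps are therefore accepted with no change in $\rho$. In particular, $\hat\rho_{j+1}$ is determined by the first iteration, as claimed.

The iterates $(\gamma y',d_j)$ converge to the feasible nonstationary point $(0,\delta_{\min})$. So the third condition in (5.2) is necessary, even for a linear constraint and truly normal components.

### 6.4. An oscillating gauge

Let $\theta\equiv\delta_{\min}$, and suppose that (5.1) holds but $\limsup\omega/\varphi=\infty$. Then $\omega(0+)=0$. The run will raise the penalty parameter where $\nabla f=0$, jump to a region where $\chi\ge1$, and cross that region with very little change in the merit function.

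Put $d=\delta_{\min}/2$, $w_j=3jd$, and $\varepsilon_j=2^{-j}$ for $j\ge0$. Fix smooth $3d$-periodic functions $G$ and $p$ with $0\le G\le1$, $p\ge0$, and

$$G(0)=G(2d)=p(0)=0,\qquad G(d)=1,\qquad p=1\text{ on }[d,2d],\qquad\int_0^dp=\int_{2d}^{3d}p=d.$$

Define $F$ by $F'=\varepsilon_jp$ on $[w_j,w_{j+1}]$. Put $K_0=1+\max p$ and $\Gamma=64(K_0+2)$.

For small $t$, let $D=\omega(t)$ and $R=\Gamma D/\psi(D)^2$. Choose $h\in[r\alpha_1D/16,r\alpha_1D/8]$ such that $d/h$ is an integer. By the hypothesis and (3.1), $t/\psi(D)\to0$ along some sequence $t\to0$. Along it, $R\to\infty$, $t/\psi(h)\to0$, and $Rt^2/h\to0$. We can thus select $t_j$, with associated $D_j,R_j,h_j$ and with $R_{-1}=1$, such that

$$\begin{gathered}D_j<\delta_{\min},\qquad R_j>R_{j-1}+\beta,\\ t_j\le\min\{h_j,\varepsilon_j\psi(h_j),\eta_1\varepsilon_j\},\qquad R_jt_j^2\le(1-\eta_1)\varepsilon_jh_j.\end{gathered}\tag{6.5}$$

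Let $E$ be the nondecreasing piecewise cubic Hermite function, with zero slope at every node, defined as follows. It rises by $t_j$ on $[w_j,w_j+d]$ and on each consecutive interval of length $h_j$ in $[w_j+d,w_j+2d]$. It is constant on $[w_j+2d,w_{j+1}]$.

On a rising piece of length $l$ we have $|E''|\le6\mu(l)/l$. Since $E'$ vanishes at the nodes, it has modulus $12\mu$. The total rise on $[w_j,w_{j+1}]$ is at most $2d\mu(d)\varepsilon_j$, so $E$ is bounded. Extend $E$ and $F$ as constants to $w<0$. The problem

$$f(y,u,v,w)=-G(w)v-F(w),\qquad C=y+\Psi(u)+E(w)$$

then satisfies A2 and A3 on any convex set that is bounded in $(y,u,v)$.

All iterates will have $u=v=0$, $C>0$, and $w$ at a node. Start with $w=0$ and $c=t_0$. Stage $j$ begins with $w=w_j$, $\lambda=0$, and $\rho=R_{j-1}$. It has four parts.

*Raising the penalty parameter.* Here $\nabla f=0$, and steps in $y$ alone are modeled exactly, so they are accepted. Reduce the violation to a positive $c'\le\min\{\gamma c,t_j,1/R_j\}$. Next reduce it to $\gamma c'$, with

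$$\lambda_+=\frac{(R_j-\beta)(1-\gamma^2)c'}{2\gamma}\le\frac1{2\gamma}.$$

Step 3 then sets $\rho=R_j$. Finally reduce the violation to $\gamma^2c'$ with $\lambda_+=0$. At this trial and at all remaining trials of the stage, $T+N\ge0$, so $\rho$ stays at $R_j$.

*Moving to $w_j+d$.* Take $H=e_ye_w^T+e_we_y^T$, $s^n=-ce_y$, and $s^t=de_w$. Then $g=-ce_w$, $T=cd$, and the new violation is $t_j$. By (6.5),

$$\mathit{Ared}-\mathit{Pred}=\varepsilon_jd-cd-R_jt_j^2\ge0.$$

The step is accepted, and $\chi\ge1$ at the new iterate.

*Crossing to $w_j+2d$.* At each node, $c=t_j$ and $g=-G(w)e_v-\varepsilon_je_w$. While $\delta>D_j$, take $s^n=-t_je_y$ and $s^t=(0,\delta/2,\delta/2,\delta/2)$. Then $T\ge\|g\|\delta/2$. Since $E$ is nondecreasing and $R_j\psi(\delta)^2\ge\Gamma\delta$,

$$\mathit{Ared}\le K_0\delta+R_jt_j^2-\Gamma\delta/64<0.$$

The first radius $\delta\le D_j$ is at least $\alpha_1D_j/2$. At that trial take $s^n=(-t_j,0,-h_j,0)$ and $s^t=(0,0,h_j,h_j)$. Then $\|s^n\|\le2h_j\le r\delta\le\omega(t_j)$ and $T\ge\|g\|h_j$. The step reaches the next node with violation $t_j$, and

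$$\mathit{Ared}=\varepsilon_jh_j,\qquad \mathit{Pred}=\varepsilon_jh_j+R_jt_j^2.$$

It is accepted by (6.5).

*Moving to $w_{j+1}$.* At $w_j+2d$ we have $g=-\varepsilon_je_w$. Take $s^n=-(1-\gamma)t_je_y$ and $s^t=de_w$. Then $T=\varepsilon_jd$ and $\mathit{Ared}=\mathit{Pred}$, and the next stage begins.

Lemma 6.1, with $\sigma_0=\min\{r\alpha_1/16,d/\delta_{\max}\}$, shows that all nonzero tangential components satisfy (T). Since $\limsup\chi_k\ge1$, the second condition in (5.2) is necessary. This completes the proof of Theorem 5.3.

## 7. Discussion and concluding remarks

The two safeguards of [4] limit the same length. The permitted size $\omega(\|C\|)$ of the normal component must be small relative to the radius with which an iteration starts. It must also be small, at least at some arbitrarily fine scales, relative to the distance $\varphi(\|C\|)$ over which curvature of the constraints can recreate the current violation.

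One consequence is practical. Enforcing (1.1) without cutting off the minimum-norm step to the linearized constraints requires a bound on the right inverse of the Jacobian. For Lipschitz derivatives and $\theta\equiv\delta_{\min}$, one may instead impose $\|s^n\|\le\|C\|^{2/3}$. This cap contains no problem constant, admits the minimum-norm step once $\|C\|$ is small, and gives strong convergence by Corollary 5.4.

The examples use the freedom of the class, and a particular rule for steps or multipliers may converge under weaker conditions. In Section 6.3 the multiplier estimates oscillate, and in Section 6.4 the iterates are unbounded. We have not treated restart functions for which $\theta/\omega$ is unbounded without tending to infinity. It would also be of interest to learn how second-order corrections change the function $\varphi$ in (5.1).

## References

[1] R. H. BYRD, J. C. GILBERT, and J. NOCEDAL. A trust region method based on interior point techniques for nonlinear programming. *Math. Program.*, 89:149–185, 2000.

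[2] A. R. CONN, N. I. M. GOULD, and PH. L. TOINT. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

[3] F. E. CURTIS, M. J. O'NEILL, and D. P. ROBINSON. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. arXiv:2112.14799.

[4] J. E. DENNIS Jr., M. EL-ALEM, and M. C. MACIEL. A global convergence theory for general trust-region-based algorithms for equality constrained optimization. Report CRPC-TR92247, Rice University, 1992, revised 1993. Also *SIAM J. Optim.*, 7:177–207, 1997.

[5] J. E. DENNIS Jr., M. HEINKENSCHLOSS, and L. N. VICENTE. Trust-region interior-point SQP algorithms for a class of nonlinear programming problems. *SIAM J. Control Optim.*, 36:1750–1794, 1998.

[6] J. E. DENNIS Jr. and L. N. VICENTE. On the convergence theory of trust-region-based algorithms for equality-constrained optimization. *SIAM J. Optim.*, 7:927–950, 1997.

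[7] M. EL-ALEM. A global convergence theory for the Celis-Dennis-Tapia trust region algorithm for constrained optimization. *SIAM J. Numer. Anal.*, 28:266–290, 1991.

[8] M. HEINKENSCHLOSS and D. RIDZAL. A matrix-free trust-region SQP method for equality constrained optimization. *SIAM J. Optim.*, 24:1507–1541, 2014.

[9] M. HEINKENSCHLOSS and L. N. VICENTE. Analysis of inexact trust-region SQP algorithms. *SIAM J. Optim.*, 12:283–302, 2001.

[10] J. M. MARTÍNEZ and E. A. PILOTTA. Inexact-restoration algorithm for constrained optimization. *J. Optim. Theory Appl.*, 104:135–163, 2000.

[11] E. O. OMOJOKUN. *Trust region strategies for optimization with nonlinear equality and inequality constraints*. PhD thesis, University of Colorado, Boulder, 1989.

[12] M. J. D. POWELL. Convergence properties of a class of minimization algorithms. In *Nonlinear Programming 2*, pages 1–27. Academic Press, New York, 1975.

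[13] M. J. D. POWELL and Y. YUAN. A trust region algorithm for equality constrained optimization. *Math. Program.*, 49:189–211, 1991.

[14] J. RIEUSSEC and F. BASTIN. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202, 2026.

[15] O. SMEE and F. ROOSTA. Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints. arXiv:2609.09683, 2026.

[16] S. W. THOMAS. *Sequential estimation techniques for quasi-Newton algorithms*. PhD thesis, Cornell University, Ithaca, 1975.

[17] Y. YUAN. An example of non-convergence of trust region algorithms. In *Advances in Nonlinear Programming*, pages 205–215. Kluwer, Dordrecht, 1998.

[18] J. ZHANG, N.-H. KIM, and L. LASDON. An improved successive linear programming algorithm. *Management Sci.*, 31:1312–1331, 1985.
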